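# Mixtures of Extreme Components Analyzers: The Cost of Minor Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme components analysis (XCA) describes a data cloud by a few principal and a few minor components. For one Gaussian the two kinds are equally easy to find. We show that in a mixture they are not. Consider $k$ XCA models in $D$ dimensions, at most $m$ of which have a minor component. We describe an algorithm, polynomial in $D$, that learns their mixture to any fixed accuracy in test log-likelihood from about $D^{\min(k,m+1)}$ points. It needs no separation and no bound on the means or principal variances. We prove that statistical query algorithms and low-degree tests cannot lower this exponent. For fixed $m$ and rank, a common noise level and polynomially bounded parameters, a second algorithm takes time quasi-polynomial in $k$. For these models, the familiar $D^{\Omega(k)}$ cost of learning Gaussian mixtures is therefore due to the minor components.

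## 1 Introduction

A standard way to model high-dimensional data is to cover it with several Gaussians, each stretched along a few directions [14]. Welling, Agakov and Williams [18] argued that directions of unusually small variance, the constraints that the data obey, deserve equal treatment. Their XCA model allows both kinds and is fitted by one eigendecomposition. They named mixtures of XCA as an extension to be explored. In this paper we ask whether constraints still come at no extra cost in a mixture.

We call the members of a mixture *clusters*. Borrowing a word from [19], we call a cluster with at least one minor component a *pancake*.

Arbitrary mixtures of $k$ Gaussians can be learned with $D^{O(k)}$ samples and time [3]. A $D^{\Omega(k)}$ lower bound for statistical queries holds already for $k$ parallel pancakes, which form a mixture of XCA models [7]. Better bounds are known for spherical clusters [17, 5, 16], for well-separated clusters that are centered or share a covariance [1], and for testing parallel pancakes with mostly equal weights [6]. None of these improvements covers a few pancakes among many overlapping stretched clusters. Spectral methods such as [17, 5] rely on every cluster adding variance to the noise, and one pancake can cancel what the others add.

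We show that the amount of cancellation is limited by the number $m$ of pancakes, however many other clusters there are. This leads to the exact exponent $\min(k,m+1)$ of the dimension (Theorems 1 and 2). For example, one pancake among a thousand clusters costs about $D^2$ points. It also replaces the exponential dependence on $k$ by a quasi-polynomial one (Theorem 3).

## 2 Variation vs. Constraint in One Dimension

A direction is hard to find when the data projected on it has the same low moments as the noise. Let the noise be $\mathcal N(0,1)$ and the projection be $\sum_i p_i\,\mathcal N(a_i,1+\tau_i)$. Only a pancake can have $\tau_i<0$. Define polynomials $M_t$ by
$$\sum_t M_t(a,\tau)\,\xi^t/t!=\exp(a\xi+\tau\xi^2/2).$$
Then $M_t(a,\tau)$ is the mean of the $t$-th Hermite polynomial under $\mathcal N(a,1+\tau)$. The first $2\ell$ moments agree with those of the noise exactly when
$$\sum_i p_iM_t(a_i,\tau_i)=0,\qquad t=1,\dots,2\ell. \tag{1}$$
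Call a finite family $(p_i,a_i,\tau_i)$, with $p$ a probability vector and $a_i,\tau_i$ real, *$\ell$-limited* if it has at most $\ell-1$ negative $\tau_i$, or at most $\ell$ members.

**Lemma 1** *If an $\ell$-limited family satisfies eqn. 1, then $a_i=\tau_i=0$ whenever $p_i>0$.*

We count sign changes along the heat flow, as Kalai, Moitra and Valiant did [10]. Their count charges two for every Gaussian. Here all the stretched Gaussians together cost two.

*Proof.* The *index* of a signed measure $\nu$ is the least degree of a nonzero polynomial $q$ with $q\nu\ge0$. Adding an atom at $a$ raises the index by at most two, since we may use $(x-a)^2q$.

Convolution with $\mathcal N(0,u)$ does not raise the index. To see this, take $q$ of least degree $s$. Its roots are real, since a positive quadratic factor could be dropped. Up to a positive factor and a rescaling of $y$, the convolution has density $F(y)=\int e^{xy-x^2/2u}\nu(dx)$. If $q\nu\ne0$, then $q(d/dy)F>0$ everywhere. Rolle's theorem, applied to each factor $d/dy-\lambda=e^{\lambda y}(d/dy)e^{-\lambda y}$, shows that $F$ has at most $s$ zeros. If $q\nu=0$, then $F$ is a combination of at most $s$ exponentials, so it vanishes identically or has fewer than $s$ zeros. In either case we use a polynomial with simple roots at the sign changes of $F$.

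For $u\ge0$ put
$$\nu_u=\sum_{i:\,\tau_i\ge-u}p_i\,\mathcal N(a_i,\tau_i+u)-\mathcal N(0,u),$$
where variance zero means an atom. Since $x^2\nu_0\ge0$, the index starts at no more than two. It starts at zero if all $\tau_i$ are negative. As $u$ grows, $\nu_u$ evolves by convolution and gains one atom for each negative $\tau_i$. For large $u$, therefore, $q\nu_u\ge0$ for some nonzero $q$ of degree at most $2\ell$.

The moment generating function of $\nu_u$ is then $e^{u\xi^2/2}(\sum_ip_ie^{a_i\xi+\tau_i\xi^2/2}-1)=O(\xi^{2\ell+1})$. So $\int q\,d\nu_u=0$, which forces $\nu_u=0$. The claim follows because distinct Gaussian densities are linearly independent. ∎

The number $2\ell$ cannot be lowered.

**Lemma 2** *For $\ell\ge2$ there is a mixture $H$ of $\ell-1$ Gaussians of variance below $1$ and one of variance in $(1,2)$ that shares its first $2\ell-1$ moments with $\mathcal N(0,1)$ and is at total variation distance at least $1/4$ from it.*

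*Proof.* Let $h=\ell-1$. Take the largest $c$ for which $\nu=\mathcal N(0,1)-c\,\mathcal N(0,3/2)$ satisfies $\nu(q^2)\ge0$ for all $q$ of degree at most $h$. Then $c>0$, the choice $q=x$ gives $c\le2/3$, and $\nu(q_*^2)=0$ for some $q_*\ne0$.

The density of $\nu$ has the sign of $x_0^2-x^2$ for some $x_0$. A nonzero $q$ of degree below $h$ with $\nu(q^2)=0$ would give $0>\nu((x^2-x_0^2)q^2)=\nu((xq)^2)\ge0$. So $\nu$ is positive definite in degrees below $h$. Thus $q_*$ has degree $h$ and is unique up to scale, hence even or odd. By Cauchy–Schwarz it is orthogonal to all polynomials of degree at most $h$, and by symmetry $\nu(xq_*^2)=0$.

Gauss quadrature at the $h$ real roots of $q_*$ therefore has positive weights and is exact for $\nu$ through degree $2h+1$. Add $c\,\mathcal N(0,3/2)$ to this discrete measure. Then apply $x\mapsto\sqrt{1-\delta}\,x+\sqrt\delta\,g$, with $g$ an independent standard normal, which preserves the moment matching. As $\delta\to0$, mass $1-c\ge1/3$ concentrates at $h$ points, so a small $\delta$ gives $H$. ∎

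## 3 Mixtures of XCA Models

### 3.1 A Probabilistic Model

An XCA model with at most $d$ components, $1\le d<D$, is a Gaussian whose covariance differs from a multiple of the identity in at most $d$ directions. We observe independent points from
$$P=\sum_{i=1}^k\pi_iG_i,\qquad G_i=\mathcal N\big(\mu_i,\sigma_i^2(I+\Delta_i)\big),\qquad \operatorname{rank}\Delta_i\le d. \tag{2}$$
At most $m$ of the $\Delta_i$ have a negative eigenvalue. We assume $\pi_i\ge w$ and $I+\Delta_i\succeq I/\kappa$, and the learner knows $k,d,m,w,\kappa$. The means, noise levels and principal variances are arbitrary. The cost of a model $Q$ is its loss in expected test log-likelihood, $\mathcal K(Q)=\mathrm{KL}(P\|Q)$.

### 3.2 The Likelihood of a Subspace

Given a subspace $V$, write $x=(y,z)$ with $y\in V$ and $z\in V^\perp$. Let $P^V$ be the law obtained from $P$ by applying a uniformly random orthogonal map to $z$. Call $Q$ *$V$-symmetric* if $Q^V=Q$. A mixture of XCA models is $V$-symmetric when its means and components lie in $V$.

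Put $R(V)=\mathrm{KL}(P\|P^V)$. If $Q$ is $V$-symmetric, then $\log(P^V/Q)$ has the same mean under $P$ and $P^V$. Hence
$$\mathcal K(Q)=R(V)+\mathrm{KL}(P^V\|Q). \tag{3}$$
So $R(V)$ is the price of treating everything outside $V$ as noise. For $V\subset V'$, the law $P^V$ is $V'$-symmetric, which gives
$$R(V)-R(V')=\mathrm{KL}(P^{V'}\|P^V). \tag{4}$$

### 3.3 An Algorithm for Mixtures of XCA

The algorithm is a form of projection pursuit [9]. It finds a small subspace $V_0$ outside which no cluster has a large mean or variance, and fits a first model there. It then repeats four steps, which are specified in appendix A.

1. Let $V$ be spanned by $V_0$ and the means and components of the current model.
2. Estimate moments of $z$ of order at most $2\min(k,m+1)$, weighted by functions of $y$. Each estimate proposes a larger subspace $V'$.
3. On $V$ and on each $V'$, try all labelings of a small sample, as in [2], and fit an XCA model to each class.
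4. Use fresh data to select among these mixtures and the current one.

The weights in step 2 let us look inside a thin pancake whose direction is known only roughly.

## 4 The Cost of Minor Components

Let $\ell=\min(k,m+1)$ and $0<\epsilon\le1$. Time counts real operations, with the usual costs for matrix decompositions. We prove the following in appendix A.

**Theorem 1** *Put $B=2kd/(w\epsilon)$ and $L=1+\log\kappa$. There is a constant $c$, depending only on $\ell$, such that the algorithm*
- *draws at most $B^cL^6D^\ell\log D$ points,*
- *takes time at most $\exp(B^c)L^6D^{3\ell}\log D$,*
- *returns, with probability at least $0.9$, a mixture $Q$ of $k$ XCA models, each with at most $d$ components, such that $\mathcal K(Q)\le\epsilon$.*

For $\ell=1$ the exponent is optimal, since estimating a single mean takes order $D$ points. For $\ell\ge2$ we use the statistical query model [8]. There an algorithm submits functions with values in $[0,1]$, and the oracle VSTAT$(N)$ returns each mean $p$ to within $\max\{1/N,\sqrt{p(1-p)/N}\}$, the accuracy of $N$ points. Appendix B proves the following.

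**Theorem 2** *Let $\ell\ge2$. There are constants $w,\kappa,\chi$, depending only on $k$ and $m$, and mixtures $P_v$ of the form in eqn. 2 with $d=1$, indexed by unit vectors $v$, with these properties.*
- *Each $P_v$ is at total variation distance at least $1/4$ from $P_0=\mathcal N(0,I)$.*
- *Fix $\zeta\in(0,1)$ and let $N\le D^{(1-\zeta)\ell}/(4\chi)$. An algorithm that achieves $\mathcal K\le1/50$ with probability $0.9$, on $P_0$ and on every $P_v$, needs $\exp(\Omega(D^\zeta))$ queries to VSTAT$(N)$.*
- *If $f$ is a polynomial of degree $g\le D$ in $N$ data points, with variance one under $P_0$, and $v$ is uniform, then $(E_vE_{P_v}f-E_{P_0}f)^2\le\exp(\chi N(g/D)^\ell)-1$.*

The obstacle is computational. With unlimited time one can try all labelings of $\tilde O(D)$ points, apply Theorem 1 with $k=1$ to each class, and select among the results. This gives exponent one for every $m$.

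The time in Theorem 1 is still exponential in a power of $k$. Appendix C shows that clusters without minor components need not cause this cost either.

**Theorem 3** *Fix $m$ and $d$. Suppose that all $\sigma_i=1$, that $|\mu_i|\le\kappa$, and that $I/\kappa\preceq I+\Delta_i\preceq\kappa I$. The weights may be arbitrary. With probability at least $0.9$, a mixture $Q$ of XCA models with $\mathcal K(Q)\le\epsilon$ can be found using time and samples*
$$(2kD\kappa/\epsilon)^{(2+\log k)^{c}},\qquad c=c(m,d).$$
*Here $Q$ may have more than $k$ clusters.*

## 5 Discussion

Variation and constraint play symmetric roles in the likelihood of one Gaussian, but not in a mixture. Each pancake raises the exponent of the dimension by one, while all the other clusters together raise it by one.

The algorithms establish complexity bounds and are not meant for practical use. Theorem 2 concerns two restricted models of computation, and our algorithm also inspects individual points, so the exponent is optimal in the customary sense of such comparisons. We do not know whether the sample size of Theorem 1 can be combined with time polynomial in $k$, or whether Theorem 3 extends to unequal noise levels. It would also be interesting to know how many points EM needs on the mixtures of Theorem 2.

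## A Proof of Theorem 1

The letter $A$ denotes a number in $[1,B^c]$, with $c$ depending only on $\ell$. It may change from line to line. Accuracy parameters are negative powers of $B$, unless stated otherwise, and are chosen after the factors $A$ that multiply them. Until the last paragraph we assume $D\ge D_0$, where $D_0$ is a large power of $B$ chosen last. Every routine uses fresh data.

We write $E_i$ for expectation under $G_i$. Let $U$ be the span of all the $\mu_i$ and the ranges of all the $\Delta_i$, so that $\dim U\le r:=k(d+1)$. For the subspace $V$ under discussion, put $n=\dim V^\perp\ge D/2$ and $s=\sqrt n\,z/|z|$.

### A.1 The Initial Subspace

**Lemma 3** *From $AD\log D$ points one can compute $V=V_0$, of dimension at most $A$, such that with probability $0.98$*
$$E_i[zz^T]\preceq A\sigma_i^2I\quad\text{for all }i. \tag{5}$$

*Proof.* First let $V$ be the span of $A$ data points, enough to include $d+1$ from each cluster with probability $0.995$. A point of cluster $i$ can be written as $\mu_i+F_i\xi+e$, with $\xi\sim\mathcal N(0,I_d)$ and $e$ an independent centered Gaussian of covariance at most $\sigma_i^2I$. The first $d+1$ such points form a matrix $[\mu_i\ F_i]\,\Xi+N_i$, where $\Xi$ has columns $(1,\xi)$. The projection of $[\mu_i\ F_i]$ on $V^\perp$ equals that of $-N_i\Xi^{-1}$.

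Each row of $\Xi$ is within $\theta$ of the span of the others with probability $O(\theta)$, and $\|\Xi^{-1}\|_F^2$ is the sum of the inverse squares of these distances. Together with Markov's inequality for $N_i$, this gives $E_i|z|^2\le A\sigma_i^2D$ for all $i$, with overall probability $0.99$.

Let $S=E_P[ss^T]$. Every Gaussian variable satisfies $EX^4\le3(EX^2)^2$. So discarding an event of probability $1/12$, on which $|z|^2>12A\sigma_i^2D$, retains half of $E_i(v\cdot z)^2$ for every $v$. Since $\pi_i\ge w$, we get $E_i[zz^T]\preceq A\sigma_i^2S$.

By symmetry, $S$ has an eigenspace of dimension at least $n-r$. Its trace is $n$, so at most $r$ eigenvalues exceed $2$. The matrix Chernoff bound [15] says that $O(b\log n)$ independent positive matrices of mean $I$ and norm at most $b$ have an average between $I/2$ and $2I$, with probability $0.99$. We apply it to $ss^T+I$ whitened by $S+I$, with $b=n+1$. This gives an estimate with $(S+I)/2\preceq\hat S+I\preceq2(S+I)$. On the complement of the top $r$ eigenvectors of $\hat S$ we then have $S\preceq12I$. Adding these eigenvectors to $V$ gives $V_0$. ∎

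From now on we assume eqn. 5. All our subspaces contain $V_0$, so they inherit it, and they have dimension at most $\dim V_0+(2\ell+1)r$.

Fix such a $V$. Under $G_i$, the law of $z/\sigma_i$ given $y$ is $\mathcal N(b_i(y),I+\Gamma_i)$. Here $b_i$ is affine and $(I+\Gamma_i)^{-1}$ is the compression of $(I+\Delta_i)^{-1}$ to $V^\perp$. Hence $\operatorname{rank}\Gamma_i\le d$ and $I+\Gamma_i\succeq I/\kappa$. Moreover, *$\Gamma_i\succeq0$ unless cluster $i$ is a pancake.*

The values of $b_i$ and the range of $\Gamma_i$ lie in the projection of $\operatorname{span}(\mu_i,\operatorname{range}\Delta_i)$ on $V^\perp$. By eqn. 5, $\|\Gamma_i\|$ and the moments of $|b_i|$ of order $O(\ell)$ under $G_i$ are at most $A$.

Replacing the conditional law by $\mathcal N(0,I)$ costs a divergence of
$$\rho_i=\tfrac12\big[E_i|b_i|^2+\operatorname{tr}\Gamma_i-\log\det(I+\Gamma_i)\big].$$
By eqn. 3 and convexity,
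$$R(V)\le\sum_i\pi_i\rho_i\le AL. \tag{6}$$

Finally, under $G_i$,
$$|z|^2/\sigma_i^2=Y+X,\qquad Y\sim\chi^2_{n'},\quad n'=n-d-1, \tag{7}$$
where $Y$ is independent of $(y,X)$, and $X\ge0$ has moments of order $O(\ell)$ at most $A$. Thus $s=\lambda z/\sigma_i$ with $\lambda^2=n/(Y+X)$. The positive and inverse moments of $Y$ give $\|\lambda-1\|_{L^p}\le A/\sqrt n$ for $p=O(\ell)$.

### A.2 Fitting Within a Subspace

**Lemma 4** *Given $V$ and an accuracy $\eta$, one can compute from $A$ points a list of at most $e^A$ $V$-symmetric mixtures of $k$ XCA models. With probability $0.99$, one of them has $\mathrm{KL}(P^V\|Q)\le\eta$, and so $\mathcal K(Q)\le R(V)+\eta$.*

*Proof.* Try every labeling of the sample, discarding degenerate ones. For class $i$, let $\hat\pi_i$ be its frequency, $\hat G_i$ the Gaussian on $V$ with its sample mean and covariance, and $\hat\sigma_i^2$ its average of $|z|^2/n$. Keep the $d$ sample eigenvalues farthest from $\hat\sigma_i^2$ on the logarithmic scale, and reset the others to $\hat\sigma_i^2$. Use variance $\hat\sigma_i^2$ on $V^\perp$. This defines an XCA model $Q_i$.

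For the true labeling and a sample size polynomial in $A/\theta$, the following hold with probability $0.99$:
- the weights and the covariances on $V$ have relative error at most $\theta$;
- the means on $V$ have Mahalanobis error at most $\theta$;
- by eqn. 7, $u_i=\hat\sigma_i^2/\sigma_i^2$ satisfies $|u_i-1|\le\theta/\sqrt n$.

All but $d$ sample eigenvalues are then within a factor $1+O(\theta)$ of $\hat\sigma_i^2$, so the reset preserves relative error $O(\theta)$.

Now $\mathrm{KL}(G_i^V\|Q_i)$ is a sum of three terms. The divergence between the marginals on $V$ is at most $A\theta^2$. The change of noise level contributes
$$\tfrac n2\log u_i+\tfrac12(1/u_i-1)E_i|z|^2/\sigma_i^2\le A\theta,$$
because $E_i|z|^2/\sigma_i^2=n+O(A)$. The third term is the mean divergence from the law of $Y+X$ given $y$ to $\chi_n^2$. By convexity we may condition on $X=x$. Using $\log(1+u)\ge u-u^2/2$ and $EY^{-1}=1/(n'-2)$,
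$$\mathrm{KL}(Y+x\,\|\,\chi^2_n)=\mathrm{KL}(\chi^2_{n'}\|\chi^2_n)+\tfrac x2-(\tfrac n2-1)E\log(1+x/Y)=O\big((d^2+x^2)/n\big).$$
So the third term is at most $A/n$. The lemma follows from $\mathrm{KL}(P^V\|Q)\le\mathrm{KL}(\pi\|\hat\pi)+\sum_i\pi_i\mathrm{KL}(G_i^V\|Q_i)$. ∎

### A.3 Enlarging the Subspace

We first make Lemma 1 quantitative, uniformly in the number of clusters.

**Lemma 5** *Let $0<\alpha\le1/2$. Suppose that an $\ell$-limited family has $\sum_ip_i(a_i^2+|\tau_i|)^{\ell+1}\le1/\alpha$, and that some $j$ has $p_j\ge\alpha$ and $a_j^2+|\tau_j|\ge\alpha$. Then one of the sums in eqn. 1 has modulus at least $\alpha^{c}$, where $c$ depends only on $\ell$.*

*Proof.* By Carathéodory's theorem, the members $i\ne j$ with $\tau_i\ge0$ can be replaced by at most $2\ell+2$ of them, reweighted so as to preserve their total weight, the $2\ell$ sums and the assumed moment. So we may suppose there are at most $3\ell+2$ members. Let $h(\alpha)$ be the infimum over such families of the largest modulus, capped at one.

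Suppose $h(\alpha)=0$. Take a minimizing sequence along which each member converges or escapes to infinity. By the moment bound, member $j$ does not escape, and an escaping member has $p_iM_t(a_i,\tau_i)\to0$ for $0\le t\le2\ell$. The limit is an $\ell$-limited family that contradicts Lemma 1.

Thus $h$ is positive and nondecreasing. It is semialgebraic by the Tarski–Seidenberg theorem, and such a function is bounded below by a power of $\alpha$ on $(0,1/2]$. ∎

**Lemma 6** *There is $\gamma\ge1/A$ with the following property. Given $V$, one can compute from $AD^\ell\log D$ points a list of at most $e^A$ subspaces $V'\supset V$ with $\dim V'\le\dim V+2\ell r$. If some $\rho_j\ge\epsilon/4$, then with probability $0.9$ one of them has $R(V')\le R(V)-\gamma$.*

*Proof.* **A visible direction.** Let $U'$ be the projection of $U$ on $V^\perp$. The formula for $\rho_j$ shows that $E_j|b_j|^2$ or $\|\Gamma_j\|$ is at least $1/A$. Hence some unit $v\in U'$ has $E_ja_j^2+|\tau_j|\ge1/A$, where $a_i(y)=v\cdot b_i(y)$ and $\tau_i=v^T\Gamma_iv$. Let $p_i(y)$ be the posterior probability of cluster $i$ given $y$. The family $(p_i(y),a_i(y),\tau_i)$ is $\ell$-limited. Put
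$$g_t(y)=\sum_ip_i(y)M_t(a_i(y),\tau_i).$$

By the Paley–Zygmund inequality, with probability at least $w/12$ a point comes from cluster $j$ and has $a_j^2\ge E_ja_j^2/2$. It comes from cluster $j$ and has $p_j(y)<\alpha$ with probability at most $\alpha$. The moment condition of Lemma 5 fails with probability at most $A\alpha$. For a suitable $\alpha$, Lemma 5 therefore applies on a set of probability $w/24$. So some $t\le2\ell$ has $E_P|g_t|\ge\gamma_1$, where $\gamma_1\ge1/A$.

**A weight function.** The product of $g_t$ with the density of $y$ is $\sum_iq_iG_{i,V}$. Here $G_{i,V}$ is the marginal density on $V$, and $q_i=\pi_iM_t(a_i,\tau_i)$ is a polynomial of degree at most $t$.

Draw a sample as in Lemma 4, with accuracy $\theta$. For the true labeling, $q_i$ has norm at most $A$ in both $L^2(G_{i,V})$ and $L^2(\hat G_i)$. For every labeling and every $t$, the algorithm tries all polynomials $\hat q_i$ of degree at most $t$ in a $\theta$-net of the ball of radius $A$ in $L^2(\hat G_i)$. It sets
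$$\phi(y)=\operatorname{sign}\sum_i\hat q_i(y)\hat G_i(y).$$
There are at most $e^A$ choices.

For any two laws, Cauchy–Schwarz and the bound on Hellinger distance by divergence give
$$\int|f|\,|dQ_1-dQ_2|\le\big(\|f\|_{L^2(Q_1)}+\|f\|_{L^2(Q_2)}\big)\sqrt{\mathrm{KL}(Q_1\|Q_2)}. \tag{8}$$
So one choice has $\|\sum_iq_iG_{i,V}-\sum_i\hat q_i\hat G_i\|_1\le A\theta\le\gamma_1/4$. For it, $E_P[\phi g_t]\ge\gamma_1/2$. We fix this choice.

**A tensor.** Split $V^\perp$ uniformly at random into $t$ orthogonal blocks whose dimensions differ by at most one. Let $\Pi_1,\dots,\Pi_t$ be the projections on the blocks, and define
$$T=E_P[\phi(y)\,\Pi_1s\otimes\cdots\otimes\Pi_ts].$$
In a fixed orthonormal basis the entries of $\Pi_h$ have variance $O(1/n)$. With probability $0.99$, therefore, the compression of each $\Pi_h$ to $U'$ is within $A/\sqrt n$ of $I/t$.

Given $y$ and cluster $i$, the variables $(\Pi_hv)\cdot z/\sigma_i$ are jointly Gaussian. Their means are $a_i/t+O(A|b_i|/\sqrt n)$. Since the blocks are orthogonal, the covariance of two different ones is $\tau_i/t^2+O(A/\sqrt n)$. By Isserlis' formula, their product has mean
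$$t^{-t}M_t(a_i,\tau_i)+O\big(A(1+|b_i|)^t/\sqrt n\big).$$
Replacing $z/\sigma_i$ by $s$ changes the overall expectation by at most $A/\sqrt n$. Hence $\|T\|_F\ge\langle T,\bigotimes_h\Pi_hv\rangle\ge\gamma_2:=\gamma_1/(4t^t)$.

**Estimating the tensor.** Let $U_h=\Pi_hU'$, and let $C_h$ be its orthogonal complement in block $h$. Each $C_h$ is orthogonal to $U+V$, so $P$ is invariant under orthogonal maps of each $C_h$ separately. Consequently $T\in U_1\otimes\cdots\otimes U_t$.

As in [13], view $T$ as a matrix with $\lfloor t/2\rfloor$ factors indexing the rows. Each side has at most $\ell$ factors. For the set $J$ of factors on one side, put $s_J=\bigotimes_{h\in J}\Pi_hs$.

By invariance, $E[s_Js_J^T]$ is block diagonal, with one block for each way of choosing $U_h$ or $C_h$ in every factor. Each block acts as the identity on its $C_h$ factors. Its norm is thus at most its trace divided by the product of their dimensions. We have $|s|^2=n$ and $\dim C_h\ge n/(2t)$, and the moments of order $2\ell$ of the projection of $s$ on $U_h$ are at most $A$. Hence $\|E[s_Js_J^T]\|\le A$.

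The matrix $X$ contributed by one data point therefore has $\|X\|$, $\|EXX^T\|$ and $\|EX^TX\|$ at most $b=An^\ell$. By the matrix Bernstein inequality [15], the average of $O(b\theta^{-2}\ell\log D)$ such matrices is within $\theta$ of $T$ in operator norm, with probability $0.99$. Its best approximation $\hat T$ of rank $r^\ell$ satisfies $\|\hat T-T\|_F\le\theta':=2\theta\sqrt{2r^\ell}$.

Let $W_h$ be spanned by the top $r$ left singular vectors of $\hat T$ when factor $h$ alone indexes the rows. The algorithm lists $V'=V+W_1+\dots+W_t$.

**Progress.** The corresponding unfolding of $T$ has rank at most $r$. So projecting factor $h$ on $W_h$ moves $\hat T$ by at most $\theta'$, and $T$ by at most $2\theta'$. If $2t\theta'\le\gamma_2/2$, the projection of $T$ on $\bigotimes_hW_h$ has norm at least $\gamma_2/2$. There are then unit vectors $\omega_h\in W_h$ for which
$$f(x)=\phi(y)\prod_h(\omega_h\cdot s)\quad\text{satisfies}\quad|E_Pf|\ge\gamma_2/(2r^\ell).$$
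The function $f$ is invariant under orthogonal maps of $V'^\perp$, so it has the same law under $P$ and $P^{V'}$. Under $P^V$ its mean is zero, by reflecting $\omega_1$. Its second moment is at most $A$ under both. Eqn. 8 gives $\mathrm{KL}(P^{V'}\|P^V)\ge1/A$, and eqn. 4 completes the proof. ∎

### A.4 Selecting a Model

**Lemma 7** *Consider $M$ mixtures of $k$ Gaussians, the best of which has cost $\mathcal K_*$. For any $\theta,\beta\in(0,1/2]$, one can use $A\theta^{-2}\log(M/\beta)$ points to select, with probability $1-\beta$, a mixture of cost at most $\mathcal K_*+8\theta(1+\mathcal K_*)$.*

*Proof.* We first show that every such $Q=\sum_j\hat\pi_jQ_j$ satisfies
$$\|\log(P/Q)\|_{L^2(P)}\le A(1+\mathcal K(Q)). \tag{9}$$
Work under $G_i$. Put $u=\log(G_i/Q)$ and $u_j=\log(G_i/(\hat\pi_jQ_j))$, so that $\min_ju_j-\log k\le u\le\min_ju_j$. By Markov's inequality, each of these variables is below $-x$ with probability at most $e^{-x}$. With $b=\min_j\|u_j\|_2$, we get $\|u\|_2\le b+2$.

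The $u_j$ are quadratic polynomials. For $b>0$, the Carbery–Wright inequality [4] gives $\Pr(|u_j|\le\delta\|u_j\|_2)=O(\sqrt\delta)$. Take $\delta$ to be a small multiple of $k^{-2}$. If $\delta b>\log4k$, then all $u_j$ exceed $\delta b$ with probability at least $1/2$, and so $E_iu\ge(\delta b-\log k)/2-1$. In either case $\|u\|_2\le A(1+\mathrm{KL}(G_i\|Q))$.

Next, $\log(P/G_i)$ is at least $\log w$ and exceeds $x$ with probability at most $e^{-x}$. Its $L^2$ norm is thus at most $A$, and $\sum_i\pi_i\mathrm{KL}(G_i\|Q)\le\mathcal K(Q)+\log(1/w)$. This proves eqn. 9.

Medians of sample means of $\log(Q'/Q)$ now estimate every difference $\mathcal K(Q)-\mathcal K(Q')$ to within $\theta(2+\mathcal K(Q)+\mathcal K(Q'))$. Select the $Q$ whose largest estimated difference is smallest. For the best model this quantity is at most $\theta(2+2\mathcal K_*)$. Comparing the selected model with the best gives $(1-\theta)(\mathcal K(Q)-\mathcal K_*)\le4\theta(1+\mathcal K_*)$. ∎

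### A.5 Counting the Rounds

Take $\gamma\le\epsilon/4$ in Lemma 6 and $\eta=\gamma/2$ in Lemma 4. By eqn. 6, with probability $0.99$ the list fitted on $V_0$ contains a model of cost at most $K_0-1$, for a known $K_0\le AL$. Select a first model from this list and run $J=\lceil100K_0/\gamma\rceil$ rounds.

In Lemma 7 take $\beta=1/(100(J+1))$. Choose $\theta\ge1/(AL^2)$ so that the $J+1$ selection errors add up to at most $\gamma/4$ while costs stay below $K_0$. They do stay below $K_0$, because the current model is always a candidate.

Suppose the current model has $\mathcal K(Q)>\epsilon/2$. It is $V$-symmetric, so $\mathcal K(Q)\ge R(V)$ by eqn. 3.
- If all $\rho_i<\epsilon/4$, fitting on $V$ gives cost at most $\epsilon/4+\gamma/2$.
- Otherwise, Lemmas 6 and 4 give cost at most $R(V)-\gamma/2$.

In both cases, with conditional probability above $3/4$, some candidate improves on $Q$ by $\gamma/2$.

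Call a round good if this happens or if the cost is already at most $\epsilon/2$. With probability $0.99$ at least half the rounds are good. Since $J\gamma/4>K_0$ and costs are nonnegative, the cost must reach $\epsilon/2$. It then ends below $\epsilon$. The failure probabilities add up to less than $0.1$.

There are at most $AL$ rounds, each using at most $A(D^\ell\log D+L^5)$ points. Forming and decomposing one tensor takes time $AD^{3\ell}\log D$, and all lists have size at most $e^A$. This gives the stated bounds.

If $D<D_0$, use the fit of Lemma 4 on $V=\mathbb R^D$, trying each sample eigenvalue as the noise level. Since $d<D$, one of these has relative error at most $\theta$. The list then contains a model of cost at most $\epsilon/2$, and Lemma 7 finishes the proof. ∎

## B Proof of Theorem 2

We insert Lemma 2 into the hidden-direction argument of [7, 8] and its low-degree counterpart [12]. Let $P_v$ have law $H$ along $v$ and be standard normal on $v^\perp$. It has $\ell-1\le m$ pancakes and one other cluster, which we split into equal copies if $k>\ell$. The first claim follows from Lemma 2.

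The chi-square divergence $\chi$ of $H$ from $\mathcal N(0,1)$ is finite, because all variances are below $2$. Expanding in Hermite polynomials,
$$E_{P_0}[(P_u/P_0-1)(P_v/P_0-1)]=\psi(u\cdot v),\qquad\psi(x)=\sum_{j\ge2\ell}h_j^2x^j,\quad\psi(1)=\chi.$$

A random choice gives $\exp(\Omega(D^\zeta))$ unit vectors with $(u\cdot v)^2\le D^{\zeta-1}$ for distinct pairs. Consider a query with mean $p_0$ under $P_0$ and $p_v$ under $P_v$. If $p_0$ is not a valid answer for $P_v$, then
$$p_0(1-p_0)\le p_v(1-p_v)+|p_v-p_0|\le2N(p_v-p_0)^2.$$
Suppose this happens for $S$ of the vectors, with the same sign of $p_v-p_0$. The query has variance at most $p_0(1-p_0)$ under $P_0$. Summing the deviations and applying Cauchy–Schwarz gives
$$S^2/(2N)\le\chi S+\chi S^2D^{(\zeta-1)\ell},$$
and hence $S\le4\chi N$.

Each answer $p_0$ is thus valid for all but $8\chi N$ vectors. Unless there are $\exp(\Omega(D^\zeta))$ queries, the oracle can give the same answers under $P_0$ and under a random $P_v$ with probability $1-o(1)$. By Pinsker's inequality, no output is within divergence $1/50$ of both. This proves the second claim.

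For the third, project the averaged likelihood ratio of $N$ points on the polynomials of degree at most $g$. Its squared norm is the mean, over independent uniform $u$ and $v$, of the power series $(1+\psi(u\cdot v))^N$ truncated at degree $g$. The coefficients are nonnegative, and $E(u\cdot v)^j\le(g/D)^{j/2}$ for $j\le g$. So the squared norm is at most $(1+\psi(\sqrt{g/D}))^N\le\exp(\chi N(g/D)^\ell)$. Subtract the constant term and apply Cauchy–Schwarz. ∎

## C Proof of Theorem 3

We find many polynomials that nearly vanish at the parameters of the clusters, and then cover their common near-zeros. This plan comes from [5], where it rests on positivity of the moments. We restore positivity with a positive multiplier that annihilates all the pancakes.

Constants now depend on $m$ and $d$. Put $Z=2kD\kappa/\epsilon$, and choose $2\le t=O(\log2k)$ with $S:=k\binom{t+d}{d}\le2^t$. The norm of a polynomial is the Euclidean norm of its coefficients. In degree $O(t)$ it is equivalent, within factors $Z^{O(t)}$, to the supremum on the unit ball and to the Gaussian $L^1$ and $L^2$ norms.

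We use the covering theorem of Diakonikolas and Kane [5] in the following weakened form. *Let $\mathcal W$ be a space of homogeneous polynomials of degree $t$ on $\mathbb R^n$, of codimension at most $S$. Let $b\ge1\ge\eta>0$ and $Y=2bStn/\eta$. For a universal $c_0$, an $\eta$-cover of*
$$\{x:\ |x|\le b,\ \ |p(x)|\le Y^{-c_0t^2}\|p\|\text{ for all }p\in\mathcal W\}$$
*can be computed in time $Y^{c_0t^2S^{1/t}}$.*

### C.1 Moments and Rounding

Put $\Phi_i(\xi)=\mu_i\cdot\xi+\xi^T\Delta_i\xi/2$. Define functionals on polynomials by $\Lambda_i(f)=f(\partial)e^{\Phi_i}|_{\xi=0}$ and $\Lambda=\sum_i\pi_i\Lambda_i$. The value $\Lambda_i(f)$ depends only on the restriction of $f$ to the plane $\mu_i+\operatorname{range}\Delta_i$. If $\Delta_i\succeq0$, it is the mean of $f$ under $\mathcal N(\mu_i,\Delta_i)$.

On a monomial, $\Lambda$ equals the mean under $P$ of the corresponding Hermite polynomial. Let $t'$ be a large constant multiple of $t$. With $Z^{O(t)}\theta^{-2}$ points we can estimate the bilinear form $\Lambda(pf)$, for $\deg p\le t$ and $\deg f\le t'$, to within $\theta/2$, with probability $0.99$. The true form has rank at most $S$. Removing the top $S$ singular vectors of the estimate leaves a space $\mathcal W$ of codimension at most $S$ on which
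$$|\Lambda(pf)|\le\theta\|p\|\|f\|. \tag{10}$$

For the analysis we round the pancakes. Let $\delta_0=Z^{-Ct^2}$ and $\delta_{j+1}=\delta_j^{\,t^C}$, with $C$ a large constant. Consider the moduli of the nonzero eigenvalues of their $\Delta_i$, the distances between their means, and the operator norm distances between their $\Delta_i$. These are $O(1)$ numbers, so some interval $[\beta,\alpha)=[\delta_{j+1},\delta_j)$ with $j=O(1)$ contains none of them. The algorithm takes $\theta=Z^{-t^{O(1)}}$ below every possible $\beta$.

Replace means closer than $\beta$ by a common representative, and do the same for the matrices. Set eigenvalues of modulus below $\beta$ to zero, and merge identical clusters. Parameters move by at most $2\beta$. From here on, a pancake is a cluster that still has a negative eigenvalue. Its nonzero eigenvalues have modulus at least $\alpha$, and distinct means or matrices of pancakes are at least $\alpha/2$ apart.

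Write $X\lesssim X'$ for $X\le\alpha^{-t^c}X'$, where $c$ does not depend on $C$. Fix a unit $p\in\mathcal W$. For the rounded model, eqn. 10 becomes $|\Lambda(pf)|\lesssim\beta\|f\|$.

Call a cluster *heavy* if its weight is at least $Z^{-c_1}$, for a constant $c_1$ chosen in C.4. Its *marks* are $\mu_i$ and the points $\mu_i+\sqrt{|\lambda|}\,e$, for orthonormal eigenpairs $(\lambda,e)$ of $\Delta_i$ with $\lambda\ne0$. We show that $|p|\lesssim\sqrt\beta$ at the marks of every heavy cluster.

### C.2 Clusters Without Minor Components

Number the pancakes $1,\dots,m'$ so that $u_j=-\lambda_{\min}(\Delta_j)\ge\alpha$ is nondecreasing. Let $e_j$ be a corresponding unit eigenvector, $l_j(x)=e_j\cdot(x-\mu_j)$ and $n_j=2^{j+1}t$. With $H_uf(x)=Ef(x+\sqrt u\,g)$ for $g$ standard normal, define
$$q=H_{u_1}\Big(l_1^{n_1}H_{u_2-u_1}\big(l_2^{n_2}\cdots H_{u_{m'}-u_{m'-1}}(l_{m'}^{n_{m'}})\big)\Big).$$
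If $m'=0$, put $q=1$. In either case $\deg q=O(t)$ and $\|q\|\lesssim1$.

*For every pancake, $\Lambda_j(p^2q)=0$.* The functional $f\mapsto\Lambda_j(p^2f)$ has generating function $he^{\Phi_j}$, with $h$ a polynomial of degree at most $2t$. Read the operations defining $q$ from left to right. Each $H_u$ multiplies the generating function by $e^{u|\xi|^2/2}$. Each factor $l_i$ applies $l_i(\partial)$, which raises $\deg h$ by at most one.

When we reach $l_j^{n_j}$, the degree of $h$ is at most $2t+n_1+\dots+n_{j-1}<n_j$. The matrix in the exponent is now $\Delta_j+u_jI$, which annihilates $e_j$. So $l_j(\partial)$ acts on $h$ as the derivative $e_j\cdot\partial$, and its $n_j$-th power gives zero.

*Everywhere, $q\ge\alpha^{O(t)}$.* We have $q=H_{u_1}f$, where $f\ge0$ has leading homogeneous part $\prod_j(e_j\cdot x)^{n_j}$. This part has norm at least $Z^{-O(t)}$, as evaluation at a random unit vector shows. Now $q(x)$ is the Gaussian $L^1$ norm of $g\mapsto f(x+\sqrt{u_1}\,g)$. The leading part of this polynomial does not depend on $x$ and has norm at least $\alpha^{O(t)}$. The bound follows by equivalence of norms.

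Let $\Lambda_+$ be the part of $\Lambda$ that comes from the other clusters. It is a positive measure, so
$$\Lambda_+(p^2)\lesssim\Lambda_+(p^2q)=\Lambda(p^2q)\lesssim\beta.$$
For each heavy cluster in $\Lambda_+$, apply equivalence of norms to $g\mapsto p(\mu_i+\Delta_i^{1/2}g)$. This gives $|p|\lesssim\sqrt\beta$ at its marks.

### C.3 The Pancakes

By Cauchy–Schwarz, $|\Lambda_+(pf)|\lesssim\sqrt\beta\|f\|$. Write $p(\partial)e^{\Phi_j}=h_je^{\Phi_j}$. Then the Taylor coefficients of $\sum_{j\le m'}\pi_jh_je^{\Phi_j}$ through order $t'$ are $\lesssim\sqrt\beta$. We isolate a heavy pancake $j$ with differential operators, as in [11].

For $i\ne j$, choose a unit vector $v_i$ so that the affine function $a_i=v_i\cdot\nabla(\Phi_j-\Phi_i)$ has a leading homogeneous part of norm at least $\alpha/2$. The rounding makes this possible. The operator $v_i\cdot(\partial-\nabla\Phi_i)$ lowers the degree of the polynomial multiplying $e^{\Phi_i}$, and raises the other degrees by at most one. So $O(t)$ applications of these operators remove all terms but one, $\pi_j\tilde he^{\Phi_j}$, with $\deg\tilde h=O(t)$.

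The Taylor coefficients of this term through order $t'-O(t)$ are $\lesssim\sqrt\beta$. If $t'/t$ is large enough, multiplying by $e^{-\Phi_j}$ gives $\|\tilde h\|\lesssim\sqrt\beta$.

Each application replaced the polynomial $h$ of term $j$ by $v_i\cdot\partial h+a_ih$. We can recover $h$ from this one homogeneous part at a time, starting at the top and dividing by the leading part of $a_i$. Each division costs a factor $Z^{O(t)}/\alpha$, and there are $O(t^2)$ divisions in all. Hence $\|h_j\|\lesssim\sqrt\beta$.

Finally,
$$h_j(\xi)=\big(e^{\partial^T\Delta_j\partial/2}p\big)(\mu_j+\Delta_j\xi).$$
This operator differentiates only along the plane of cluster $j$, and its inverse on polynomials of degree $t$ on that plane has norm $\lesssim1$. The nonzero eigenvalues of $\Delta_j$ have modulus at least $\alpha$. So the restriction of $p$ to the plane has norm $\lesssim\sqrt\beta$, and so do its values at the marks.

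### C.4 The Estimate

For $C$ large, we have shown that $|p|\le\delta_0\|p\|$ at the marks of all heavy clusters, for every $p\in\mathcal W$. Homogenize $\mathcal W$ with one extra variable. Apply the covering theorem to the points $(1,x)$, with $b=3\kappa$ and $\eta=Z^{-c_2}$. Since $S^{1/t}\le2$, it yields $Z^{O(t^2)}$ points that approximate these marks to within $\eta$.

For all $x_0,\dots,x_d$ in the cover and all $\varsigma_h\in\{-1,0,1\}$, form
$$\mathcal N\Big(x_0,\ I+\sum_{h=1}^d\varsigma_h(x_h-x_0)(x_h-x_0)^T\Big).$$
Keep those with positive definite covariance, and add $\mathcal N(0,I)$. This gives $M=Z^{O(t^2)}$ XCA models.

Because $I+\Delta_i\succeq I/\kappa$, a large $c_2$ puts each original heavy cluster within divergence $\epsilon/8$ of one of them. Every other cluster is within $(d+1)\kappa^2$ of $\mathcal N(0,I)$. For large $c_1$, convexity therefore gives a mixture of the listed models with cost at most $\epsilon/4$. Neither $c_1$ nor $c_2$ depends on $C$.

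Restrict all mixture weights to be at least $\epsilon/(8M)$. The best cost is then at most $\epsilon/2$. On this set the negative log-likelihood of one point is convex in the weights, with partial derivatives bounded by $8M/\epsilon$. Averaged projected stochastic gradient descent on $\operatorname{poly}(M/\epsilon)$ fresh points has expected excess cost at most $\epsilon/100$. Markov's inequality gives $\mathcal K(Q)\le\epsilon$ with probability $0.98$. The total time and sample size are $Z^{t^{O(1)}}$. ∎
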